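\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\RR{\mathbb{R}}
\def\NN{\mathbb{N}}
\def\UU{\mathbb{U}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\Id{\mathcal{I}}
\def\ones{\mathbf{1}}
\def\eps{\varepsilon}

\title{Positivity and Transportation with Indefinite Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cuturi proved that the weighted volume of the set of contingency tables is a positive semidefinite kernel of the two margins when the $d\times d$ weight matrix $K$ is positive semidefinite. We show that positivity of $K$ is only needed on the bins that carry little mass. If $K$ is symmetric, has unit diagonal and has off-diagonal entries of modulus at most $1-\mu$, the kernel is strictly positive definite, uniformly in the total mass, on all histograms whose bins of mass below $24d^2\mu^{-1}\log(4/\mu)$ index a submatrix of $K$ with eigenvalues at least $\mu$. The order $\mu^{-1}\log(1/\mu)$ is optimal for every $d\geq 3$. We deduce the exact form of Cuturi's theorem: for $d\geq3$ and symmetric $K$ with unit diagonal, the kernel is positive semidefinite for some positive total mass, or equivalently for all large ones, if and only if $K$ is positive semidefinite or all its proper principal submatrices are strictly positive definite. We also prove that adding explicit pseudo-counts to the histograms gives a strictly positive definite kernel for every ground metric.
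\end{abstract}

\maketitle

\section{Introduction}

Three depots stand along a road and share two trucks. Overnight, a truck can stay where it is, with weight $1$, or move to a neighboring depot, with weight $3/4$. To measure how alike two allocations of the trucks are, list the tables of movements that turn one into the other and add up their weights. The weights between depots, and the resulting similarities between the allocations $200$, $002$, $101$, $110$, $011$, $020$, are
$$
K=\frac14\begin{bmatrix}4&3&0\\3&4&3\\0&3&4\end{bmatrix},\qquad
T=\frac1{16}\begin{bmatrix}
16&0&0&12&0&9\\
0&16&0&0&12&9\\
0&0&16&12&12&9\\
12&0&12&25&9&12\\
0&12&12&9&25&12\\
9&9&9&12&12&16\end{bmatrix}.
$$
Is $T$ a Gram matrix? The matrix $K$ is not, since its determinant is $-1/8$. Yet Gaussian elimination on $T$ produces the pivots $1,1,1,\frac7{16},\frac7{16},\frac{19}{1792}$, which are all positive. Summing over tables has created positivity that the weights did not have.

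The entries of $T$ are \emph{weighted volumes} of sets of contingency tables. They are a soft counterpart of optimal transportation distances, which do not in general yield positive semidefinite kernels. The main theorem of \citet{cuturi12} states that the weighted volume is such a kernel whenever $K$ is nonnegative and positive semidefinite.

That hypothesis is restrictive. Transportation distances accept any ground metric $M$, whereas the weights $k_{ij}=e^{-m_{ij}}$ can be indefinite for a metric on five points. The example above also shows that the hypothesis is not necessary, and raises the question of what the right one is.

We answer this question here. Section~\ref{sec:back} collects definitions, earlier work and tools. In Section~\ref{sec:main} we prove that $K$ only has to be positive on the lightly populated bins (Theorem~\ref{th:main}). We then find all the matrices $K$ for which the weighted volume is a kernel on all histograms of some mass (Theorem~\ref{th:class}), and determine the order of the number of negative eigenvalues in the generic remaining cases (Theorem~\ref{th:index}). In Section~\ref{sec:smooth} we obtain a kernel for every ground metric by adding pseudo-counts, whose size on a grid does not depend on the number of bins (Theorem~\ref{th:smooth}).

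\section{Background}\label{sec:back}

\subsection{Contingency Tables and Their Weighted Volume}
Fix $d\geq2$. Let $[d]=\{1,\dots,d\}$ be the set of bins, $e_1,\dots,e_d$ the canonical basis, and $\Sigma_d^N$ the set of $r\in\NN^d$ of total mass $|r|=N$. For $r,c\in\NN^d$ and $K\in\RR^{d\times d}$ put
$$
\UU(r,c)=\{X\in\NN^{d\times d}: X\ones=r,\ X^T\ones=c\},\qquad
T(r,c\,;K)=\sum_{X\in\UU(r,c)}\prod_{i,j}k_{ij}^{X_{ij}},
$$
with $0^0=1$. This weighted volume vanishes when $|r|\neq|c|$. When $k_{ij}=e^{-m_{ij}}$ it equals the generating function $V(r,c\,;M)=\sum_{X\in\UU(r,c)}e^{-\langle X,M\rangle}$.

We write $K_S$ for the principal submatrix indexed by $S\subset[d]$, and $K^{\circ m}$ for the entrywise power. A kernel is \emph{positive semidefinite}, written $\succeq0$, if its Gram matrices are; this is what \citet{cuturi12} calls positive definite. It is \emph{strictly positive definite} if its Gram matrices on distinct points are also invertible.

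Note that $T(Ne_i,Ne_j;K)=k_{ij}^N$. If $K$ is nonnegative and $T\succeq0$ on some $\Sigma_d^N$ with $N\geq1$, then $K$ is therefore symmetric, and a bin with $k_{ii}=0$ has a zero row and column and can be discarded. Replacing $k_{ij}$ by $\lambda_ik_{ij}\lambda_j$, with all $\lambda_i>0$, multiplies $T(r,c\,;K)$ by $\lambda^r\lambda^c$ and does not affect positivity. We thus lose no nonnegative matrix by assuming from now on that \emph{$K$ is real symmetric with unit diagonal}. Negative entries are allowed.

\subsection{Known Cases of Positivity}
\citet{barvinok08} expressed the weighted volume as the expected permanent of a random matrix. \citet{cuturi07} proved that $T\succeq0$ when all the weights equal $1$, and also on binary histograms when $K\succeq0$. \citet[Theorem~1]{cuturi12} covered all histograms and all nonnegative $K\succeq0$, by showing that the inverse of the Fisher--Yates statistic is a kernel. To our knowledge this has remained the most general positivity result for $T$. We know of no earlier result for indefinite $K$, and of no converse.

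\subsection{Relationships with Transportation Distances and Eventual Positivity}\label{sub:rel}
The function $-\log V(r,c\,;M)$ is a soft minimum of the cost $\langle X,M\rangle$. The true minimum, the transportation distance, does not embed in $L_1$ with bounded distortion even over the plane \citep{naor07}. Other kernels built on transportation avoid comparing the two measures directly. For instance, \citet{bachoc22} transport each of them to a fixed reference measure.

Two older theories suggest that a large mass can create positivity. \citet{quillen68} and \citet{catlin96} proved that a bihomogeneous Hermitian polynomial which is positive on the sphere acquires a positive definite coefficient matrix once it is multiplied by a high power of $\|z\|^2$; \citet{drouot12} give a quantitative version. Closer to our setting, $T$ is approximately a Toeplitz matrix far from the boundary of the simplex, with the positive symbol $\prod_{i<j}|1-k_{ij}z_i\bar z_j|^{-2}$. The principle that Toeplitz matrices on large polytopes are governed by model operators attached to the faces and corners goes back to Kozak \citep[see][Chapter~8]{bottcher06}. That principle motivates Theorem~\ref{th:main}, although our proofs use no result from either theory.

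\subsection{Power Series as Matrices}\label{sub:series}
We identify a formal series $F(x,y)=\sum_{r,c\in\NN^d}F_{rc}x^ry^c$ with the matrix $(F_{rc})$. Products are products of series unless stated otherwise. Expanding geometric series gives the classical identity \citep[see, e.g.,][]{barvinok09}
$$
G(x,y):=\prod_{i,j}\frac1{1-k_{ij}x_iy_j}=\sum_{r,c}T(r,c\,;K)\,x^ry^c .
$$
Write $u_i=x_iy_i$. We use three standard facts.
\begin{enumerate}
\item[(F1)] If $F,H\succeq0$ then $FH\succeq0$. Indeed, the quadratic form of $FH$ at a finitely supported vector $v$ is that of $F\otimes H$ at $(v_{a+b})_{a,b}$. Hence an inequality $F\succeq F'$ may be multiplied by any $H\succeq0$.
\item[(F2)] A series in $u_1,\dots,u_d$ is a diagonal matrix, and $\Id=\prod_i(1-u_i)^{-1}$ is the identity matrix.
\item[(F3)] If $C_1,C_2,\ldots\succeq0$ are $d\times d$ matrices, then
$$\exp\Big(\sum_{m\geq1}\frac1m\sum_{i,j}(C_m)_{ij}x_i^my_j^m\Big)\succeq0 .$$
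\end{enumerate}
Fact (F3) follows from (F1), and is the usual mechanism behind infinitely divisible kernels \citep{horn69}. The choice $C_m=K^{\circ m}$ gives the series $G$. Together with Schur's product theorem, (F3) therefore recovers Cuturi's theorem, with no sign condition on the entries of $K$.

\section{The Weighted Volume as a Kernel for Indefinite Weights}\label{sec:main}

\subsection{Positivity Is Only Needed on the Light Bins}

\begin{theorem}\label{th:main}
Let $0<\mu<1$, and let $K$ be real symmetric with unit diagonal and $|k_{ij}|\leq1-\mu$ for $i\neq j$. Set
$$
L=\frac{24d^2}{\mu}\log\frac4\mu,\qquad S(r)=\{i: r_i<L\},\qquad
\Omega=\{r\in\NN^d: K_{S(r)}\succeq\mu I\},
$$
where the last condition is void if $S(r)$ is empty. Then $T(\cdot,\cdot\,;K)$ is strictly positive definite on $\Omega$. Moreover, the eigenvalues of every Gram matrix on distinct elements of $\Omega$ lie between $(\mu/4)^{4d^2}$ and $\mu^{-d(d-1)}$.
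\end{theorem}

We call the bins in $S(r)$ \emph{light}, and we call a set $S$ \emph{admissible} if $K_S\succeq\mu I$. If $K$ is strictly positive definite, then $\Omega=\NN^d$ for small $\mu$. This gives Cuturi's theorem with spectral bounds that do not depend on the mass, and the semidefinite case follows by continuity. With no definiteness assumption at all, $\Omega$ still contains every histogram with at most two light bins.

The idea of the proof is that a heavy bin has diagonal weight to spare. We split the diagonal factor of each bin into a heavy part, which contains enough spare weight to repair all the powers $K^{\circ m}$ at once, and a light part, whose coefficients decay exponentially. Expanding the product gives one term for each set $S$ of bins that receive the light part. The term is positive if $S$ is admissible, and negligible on $\Omega$ otherwise. The estimates we need are Lemmas~\ref{lem:Z}--\ref{lem:minor} in the Appendix.

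\begin{proof}
A table is determined by its row sums and its off-diagonal entries. Hence $\sum_c|T(r,c\,;K)|\leq\prod_{i\neq j}(1-|k_{ij}|)^{-1}\leq\mu^{-d(d-1)}$. The norm of a symmetric matrix is at most its largest absolute row sum, which gives the upper bound.

\emph{The splitting.} Put
$$\eps=\mu/2,\qquad q=1-\eps,\qquad s=q^{-1/2},\qquad \Lambda=4/\mu>4 .$$
The entries of $\tilde K=K-\eps I$ have modulus at most $q$. Its series $\tilde G=\prod_{i,j}(1-\tilde k_{ij}x_iy_j)^{-1}$ satisfies
$$
G=\tilde G\prod_if(u_i),\qquad f(u)=\frac{1-qu}{1-u}=q+\frac{\eps}{1-u}.
$$
Define
\begin{equation}\label{eq:gamma}
t_m=\frac{d^2q^m}{m\mu},\qquad
\gamma(u)=\exp\Big(\sum_{m\geq1}\frac{t_m}{m}(u^m-1)\Big)=\sum_{n\geq0}\gamma_nu^n .
\end{equation}
The $\gamma_n$ are nonnegative and sum to $1$. Let $Z$ be a random integer with this law. Then $f=A+B$, where
$$
A(u)=\frac{\eps\gamma(u)}{1-u}=\eps\sum_n\PP(Z\leq n)u^n,\qquad
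B(u)=q+\eps\sum_n\PP(Z>n)u^n .
$$
The coefficients $A_n$ and $B_n$ lie in $[0,1]$. We also have $B_n\leq\gamma(s)s^{-n}$, by Markov's inequality for $n\geq1$ and because $\gamma(s)\geq1$ for $n=0$. Expanding the product, we get
$$
G=\sum_{S\subset[d]}G^S,\qquad G^S=\tilde G\prod_{i\in S}B(u_i)\prod_{i\notin S}A(u_i).
$$
Each $G^S$ is real symmetric. Let $P$ be the sum of the $G^S$ over the admissible sets $S$.

\emph{Admissible sets.} Let $S$ be admissible. Lemma~\ref{lem:repair} shows that
\begin{equation}\label{eq:H}
H_S:=\tilde G\prod_{i\notin S}\gamma(u_i)\succeq0 ,
\end{equation}
so $G^S\succeq0$ by (F1) and (F2). Subsets of $S$ are admissible too, and therefore
$$
P\succeq\sum_{S'\subset S}G^{S'}=H_S\prod_{i\in S}f(u_i)\prod_{i\notin S}\frac{\eps}{1-u_i}\succeq\eps^dH_S\,\Id .
$$
By Lemma~\ref{lem:minor}, $H_S\Id$ dominates the diagonal matrix whose entry at $r$ is
$$(\mu/8)^{d^2}\prod_{i\notin S}\sum_{n\leq r_i}\gamma_n^2 .$$
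These entries are nonnegative, and by Lemma~\ref{lem:Z} they are at least $(\mu/8)^{d^2}\Lambda^{-d(d+1)}$ when $S(r)=S$. Average the resulting lower bounds for $P$ over the admissible sets, of which there are at most $2^d$. Since $\eps/2=\Lambda^{-1}$, $\mu/8\geq\Lambda^{-3/2}$ and $2d\leq d^2$, the restriction of $P$ to $\Omega$ satisfies
\begin{equation}\label{eq:good}
P|_\Omega\succeq\Lambda^{-d-3d^2/2-d(d+1)}I\succeq\Lambda^{-7d^2/2}I .
\end{equation}

\emph{Other sets.} Let $S$ be inadmissible and let $r\in\Omega$. Then $S\not\subset S(r)$, so $r_i\geq L$ for some $i\in S$. Expand $\tilde G$ as a sum over tables $Y\in\NN^{d\times d}$, and let $|Y|$ be the sum of the entries of $Y$. In row $r$ of $G^S$, the table $Y$ can only be paired with the monomial $u^{r-Y\ones}$. By Lemma~\ref{lem:Z},
$$
\sum_c|G^S_{rc}|\leq\sum_{Y:\,Y\ones\leq r}q^{|Y|}B_{r_i-(Y\ones)_i}
\leq\gamma(s)s^{-L}\sum_Y(qs)^{|Y|}\leq\Lambda^{d^2/2}\,e^{-\mu L/4}\,\Lambda^{d^2}.
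$$
We have $e^{-\mu L/4}=\Lambda^{-6d^2}$ and $2^d\leq\Lambda^{d^2/2}$, so $(G-P)|_\Omega$ has norm at most $\Lambda^{-4d^2}$. Combining this with \eqref{eq:good},
$$G|_\Omega\succeq(\Lambda^{-7d^2/2}-\Lambda^{-4d^2})I\succeq\Lambda^{-4d^2}I .$$
\end{proof}

\subsection{The Exact Class of Weights}

\begin{theorem}\label{th:class}
Let $d\geq3$ and let $K$ be real symmetric with unit diagonal. The following are equivalent.
\begin{enumerate}
\item[(i)] $T(\cdot,\cdot\,;K)\succeq0$ on $\Sigma_d^N$ for some $N\geq1$.
\item[(ii)] $T(\cdot,\cdot\,;K)\succeq0$ on $\Sigma_d^N$ for all sufficiently large $N$.
\item[(iii)] Either $K\succeq0$, or all the principal submatrices of $K$ of order $d-1$ are strictly positive definite.
\end{enumerate}
If these submatrices are $\succeq\mu I$, with $0<\mu<1$, then $T$ is strictly positive definite on $\Sigma_d^N$ for every $N\geq24d^3\mu^{-1}\log(4/\mu)$.
\end{theorem}

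\begin{proof}
We start with the last statement. All proper subsets of $[d]$ are admissible. They include the pairs because $d\geq3$, so $|k_{ij}|\leq1-\mu$ for $i\neq j$. A histogram of mass $N\geq dL$ has a bin that is not light. Hence $\Sigma_d^N\subset\Omega$ and Theorem~\ref{th:main} applies. The case $K\succeq0$ is covered by \S\ref{sub:series}, so (iii) implies (ii). Clearly (ii) implies (i).

Assume (i). If $N=1$ the Gram matrix is $K$ itself, so let $N\geq2$. By Lemma~\ref{lem:corner}, all the principal submatrices of order $d-1$ are positive semidefinite. Suppose that one of them, $K_S$ with $S=[d]\setminus\{a\}$, has a null vector $v\neq0$. We must show that $K\succeq0$.

Put $\beta=\sum_{i\in S}k_{ai}v_i$. Lemma~\ref{lem:corner} gives $\beta k_{aj}^N=0$ for all $j\in S$. If $\beta$ were nonzero, all these $k_{aj}$ would vanish, and then so would $\beta$. Thus $\beta=0$, and $v$, extended by $v_a=0$, is a null vector of $K$. Choose $i$ with $v_i\neq0$. Every $w\in\RR^d$ is the sum of a multiple of $v$ and a vector $w'$ with $w'_i=0$. Then $w^TKw=w'^TKw'\geq0$, because $K_{[d]\setminus\{i\}}\succeq0$.
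\end{proof}

\begin{remark}[New weights in every dimension]
Let $K$ be tridiagonal, with all its entries next to the diagonal equal to $p>0$. Its least eigenvalue is $1-2p\cos\frac{\pi}{d+1}$, and its proper principal submatrices are direct sums of smaller matrices of the same kind. Cuturi's theorem requires $2p\cos\frac\pi{d+1}\leq1$, whereas (iii) reads $2p\cos\frac\pi d<1$. For $d=3$ the range grows from $p\leq1/\sqrt2$ to $p<1$.
\end{remark}

\begin{remark}[The threshold has the optimal order in $\mu$]
Take the preceding matrix with $d=3$ and $p=1-\mu$. Lemma~\ref{lem:corner}, with $a=1$, $j=2$ and $(v_2,v_3)=(p,-1)$, shows that for $N\geq2$ positivity on the four histograms $Ne_1$, $Ne_2$, $(N-1)e_1+e_2$ and $(N-1)e_1+e_3$ forces $p^{2N+4}\leq1-p^2\leq2\mu$. Therefore
$$N\geq\Big(\frac12-o(1)\Big)\frac1\mu\log\frac1\mu\qquad(\mu\to0).$$
The bound of Theorem~\ref{th:class} is thus optimal up to a constant factor for $d=3$. For any $d\geq3$, complete this matrix with an identity block. Every set that omits bin $1$ or bin $2$ is admissible, so the four histograms would belong to $\Omega$ for any threshold $L\leq N-1$. Hence the order $\mu^{-1}\log(1/\mu)$ in Theorem~\ref{th:main} is optimal for each fixed $d\geq3$.
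\end{remark}

\begin{remark}[Ground metrics]
For a metric on at most four points, $(e^{-m_{ij}})$ is strictly positive definite \citep[Theorems~3.3 and~3.6]{meckes13}. For any metric $M$, Theorem~\ref{th:main} with $\mu$ small enough therefore covers all histograms with at most four light bins. In particular, for every metric on five bins, $V(\cdot,\cdot\,;M)$ is strictly positive definite on $\Sigma_5^N$ for large $N$.

This fails on six bins. Scale the path metric of the complete bipartite graph on $2+3$ vertices so that an edge has weight $k$, with $1/2<k^2<1$. On the vectors that are constant on each side, $K$ acts with determinant $(1+k^2)(1+2k^2)-6k^2=(1-k^2)(1-2k^2)<0$. By Theorem~\ref{th:class}, no metric space that strictly contains this one gives a positive semidefinite kernel on $\Sigma_d^N$ for any $N\geq1$.
\end{remark}

\subsection{The Number of Negative Eigenvalues}
The condition on the light bins cannot be dropped on any face of the simplex. Lemma~\ref{lem:face} shows that if $S\neq[d]$ and $K_S\not\succeq0$, then $T$ remains indefinite however much mass is required in the bins outside $S$. As a result, Theorem~\ref{th:main} generically excludes as few histograms as possible, up to a factor that does not depend on $N$.

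\begin{theorem}\label{th:index}
Let $K$ be real symmetric with unit diagonal and $|k_{ij}|<1$ for $i\neq j$. Suppose that no principal minor of $K$ vanishes, and that the smallest order of a negative principal minor is $\nu\leq d-1$. As $N\to\infty$, the Gram matrix of $T$ on $\Sigma_d^N$, whose size is $\Theta(N^{d-1})$, has $\Theta(N^{d-1-\nu})$ negative eigenvalues.
\end{theorem}

\begin{proof}
By Sylvester's criterion, the principal submatrices of order less than $\nu$ are strictly positive definite. Apply Theorem~\ref{th:main} with $\mu$ so small that they are all $\succeq\mu I$. A histogram outside $\Omega$ then has at least $\nu$ light bins, and $\Sigma_d^N$ contains $O(N^{d-1-\nu})$ such histograms. The quadratic form is positive on a subspace of that codimension, which gives the upper bound. The lower bound is Lemma~\ref{lem:face}, applied to a set $S$ of size $\nu$ with $\det K_S<0$.
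\end{proof}

\section{Smoothed Kernel}\label{sec:smooth}

Theorem~\ref{th:main} already gives a kernel for every ground metric: add $\lceil L\rceil$ to each bin of both histograms. This pseudo-count is quadratic in $d$. We reduce it here to a quantity that is at most linear in $d$, and bounded on grids. The method is to write $G$ as an average of tensor products, with one factor for each bin. Decompositions of this kind are called separable in quantum information theory; see \citet{bakshi24} for one whose range of validity is likewise independent of the size of the system.

\subsection{Decoupling a Pair of Bins}
In this subsection $x$ and $y$ are scalar variables and $u=xy$. Let $F=\sum F_{mn}x^my^n$ be Hermitian, that is $F_{mn}=\overline{F_{nm}}$, and let $s>1$. Put $\|F\|_s=\sum|F_{mn}|s^{m+n}$. If this norm is finite and the \emph{symbol} $F(z,\bar z)$ is positive on the unit circle, define
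$$\kappa_s(F)=\|F\|_s\big/\min_{|z|=1}F(z,\bar z).$$
Clearly $\kappa_s(FF')\leq\kappa_s(F)\kappa_s(F')$.

\begin{lemma}\label{lem:toeplitz}
If $b\in\NN$ and $\kappa_s(F)\leq s^{2b}$, then the matrix $F/(1-u)$ is strictly positive definite on $\{b,b+1,\dots\}$.
\end{lemma}

\begin{proof}
The matrix $x^my^n/(1-u)$ has ones at the positions $(m+t,n+t)$, $t\geq0$. On indices at least $b$, it agrees with the Toeplitz matrix of symbol $z^{m-n}$ unless $m,n>b$. In that case the difference has norm at most $1$. On these indices, $F/(1-u)$ therefore differs from the Toeplitz matrix of symbol $F(z,\bar z)$ by a matrix of norm at most
$$\sum_{m,n>b}|F_{mn}|\leq s^{-2b-2}\|F\|_s<\min_{|z|=1}F(z,\bar z).$$
A Hermitian Toeplitz matrix is bounded below by the minimum of its symbol, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:pair}
For $0<k<1$ there is a random Hermitian series $F$ with positive symbol such that
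$$
\frac{1-k^2}{(1-kx_1y_2)(1-kx_2y_1)}=\EE\big[F(x_1,y_1)F(x_2,y_2)\big],
$$
and such that $\kappa_s(F)\leq(1-\tau)^{-9}$ for every $s>1$ with $\tau:=s\sqrt k<1$.
\end{lemma}

\begin{proof}
Let $\omega$ be uniform on the unit circle, and put
$$\alpha(x,y)=(1-\sqrt k\,\bar\omega x)^{-1}(1-\sqrt k\,\omega y)^{-1}.$$
Let $h_n$ be the complete homogeneous symmetric polynomial of degree $n$. The Schur polynomials in two variables are the products $(x_1x_2)^jh_n(x_1,x_2)$. The Cauchy identity $\sum_\lambda s_\lambda(x)s_\lambda(y)=\prod_{i,j}(1-x_iy_j)^{-1}$ \citep[I.4]{macdonald95} thus gives
\begin{equation}\label{eq:cauchy}
\EE[\alpha(x_1,y_1)\alpha(x_2,y_2)]=\sum_nk^nh_n(x_1,x_2)h_n(y_1,y_2)
=\frac{1-k^2u_1u_2}{\prod_{i,j\leq2}(1-kx_iy_j)} .
\end{equation}
Next put $\pi_n=(1-k^2)k^{2n}$ and $g(u)=\sum_{n\geq0}\pi_nu^n$. Let $\sigma_0,\sigma_1,\dots$ be independent uniform signs, independent of $\omega$, and set
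$$\zeta(u)=g(u)+\sum_{n\geq0}\sigma_n\sqrt{\pi_n}\,(u^n-g(u)).$$
Since $\sum\pi_n=1$, we have $\zeta(1)=1$ and
\begin{equation}\label{eq:zeta}
\EE[\zeta(u_1)\zeta(u_2)]=\sum_n\pi_nu_1^nu_2^n=\frac{1-k^2}{1-k^2u_1u_2}.
\end{equation}
By \eqref{eq:cauchy} and \eqref{eq:zeta}, the series $F=(1-ku)\,\alpha(x,y)\,\zeta(u)$ has the required expectation.

Its three factors are Hermitian with positive symbols. For the first two,
$$
\kappa_s(1-ku)=\frac{1+\tau^2}{1-k}\leq\frac1{1-\tau},\qquad
\kappa_s(\alpha)=\frac{(1+\sqrt k)^2}{(1-\tau)^2}\leq\frac1{(1-\tau)^4}.
$$
The coefficient of $u^n$ in $\zeta$ is $\zeta_n=\pi_n(1-\sum_m\sigma_m\sqrt{\pi_m})+\sigma_n\sqrt{\pi_n}$, so $|\zeta_n|\leq\pi_n(1+\frac1{1-k})+k^n\leq4k^n$. The symbol of $\zeta$ is $1$, and $\zeta=1+\sum_{n\geq1}\zeta_n(u^n-1)$. Hence $\kappa_s(\zeta)\leq1+8\sum_{n\geq1}\tau^{2n}\leq(1-\tau)^{-4}$.
\end{proof}

\subsection{Pseudo-Counts for Arbitrary Costs}

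\begin{theorem}\label{th:smooth}
Let $M$ be symmetric, with zero diagonal and positive off-diagonal entries. Put $\delta_i=\min_{j\neq i}m_{ij}$, and let $b\in\NN^d$ satisfy
$$
b_i\geq\frac{18}{\delta_i}\sum_{j\neq i}\log\frac1{1-e^{-m_{ij}/4}}\qquad(i\in[d]).
$$
Then $(r,c)\mapsto V(r+b,c+b\,;M)$ is strictly positive definite on $\Sigma_d^N$ for every $N$.
\end{theorem}

\begin{proof}
Independently for each pair $i<j$, draw $F^{ij}=F^{ji}$ as in Lemma~\ref{lem:pair}, with $k=k_{ij}=e^{-m_{ij}}$. Put $F^i=\prod_{j\neq i}F^{ij}$. Then
$$
G(x,y)=\prod_{i<j}(1-k_{ij}^2)^{-1}\cdot\EE\prod_{i}\frac{F^i(x_i,y_i)}{1-u_i},
$$
where the expectation is taken coefficient by coefficient, on bounded random variables. With $s_i=e^{\delta_i/4}$ we have $s_i\sqrt{k_{ij}}\leq e^{-m_{ij}/4}$, so
$$\kappa_{s_i}(F^i)\leq\prod_{j\neq i}(1-e^{-m_{ij}/4})^{-9}\leq e^{b_i\delta_i/2}=s_i^{2b_i}.$$
By Lemma~\ref{lem:toeplitz}, the restriction to $b+\NN^d$ of the matrix inside the expectation is a tensor product of strictly positive definite matrices. Its expectation is therefore strictly positive definite.
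\end{proof}

\begin{remark}
Since $(1-e^{-t})^{-1}\leq1+1/t$, it always suffices to take $b_i\geq18(d-1)\delta_i^{-1}\log(1+4/\delta_i)$. If the bins are distinct points of $\mathbb Z^n$ and $m_{ij}\geq\lambda\|i-j\|_\infty$ with $\lambda>0$, the sum in the theorem is dominated by a convergent series. A single pseudo-count, depending only on $n$ and $\lambda$, then works for every number of bins and every mass.
\end{remark}

\section{Conclusion and Future Work}
The positivity of the weighted volume depends on the weights between lightly populated bins, and the remaining weights only need to be dominated by the diagonal. This identifies the weight matrices for which the conclusion of Cuturi's theorem holds at some mass, and it gives a kernel for every ground metric after smoothing. We have not determined the best dependence of $L$ on $d$, and Theorem~\ref{th:smooth} suggests that it is at most linear. We also do not know whether positivity on $\Sigma_d^N$ implies positivity on $\Sigma_d^{N+1}$. Finally, \citet[Corollary~C.21]{chen26} give a randomized approximation scheme for contingency tables with log-concave entry weights, and it would be interesting to use such schemes to evaluate these kernels on data.

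\section*{Appendix: Intermediate Results for Section~\ref{sec:main}}

Lemmas~\ref{lem:Z}--\ref{lem:minor} use the hypotheses of Theorem~\ref{th:main} and the notation of its proof.

\begin{lemma}\label{lem:Z}
We have $s\geq e^{\mu/4}$, $(1-qs)^{-1}\leq\Lambda$, $\gamma(s)\leq\Lambda^{d^2/2}$ and $\sum_{n\leq L}\gamma_n^2\geq\Lambda^{-d-1}$.
\end{lemma}

\begin{proof}
Since $\eps<1/2$, the number $\log s=-\frac12\log(1-\eps)$ lies between $\mu/4$ and $\mu/2$. Also $qs=\sqrt{1-\eps}\leq1-\mu/4$. For $1\leq u\leq s$, Equation~\eqref{eq:gamma} gives
$$
\frac{u\gamma'(u)}{\gamma(u)}=\sum_mt_mu^m=\frac{d^2}\mu\log\frac1{1-qu}\leq\frac{d^2}\mu\log\Lambda .
$$
Integrating with respect to $\log u$ yields $\gamma(s)\leq\Lambda^{d^2/2}$. Taking $u=1$ yields $\EE Z=\frac14d^2\Lambda\log(\Lambda/2)$, which is at most $L/2$ and at most $d^2\Lambda^2/16$. Markov's inequality gives $\PP(Z\leq2\EE Z)\geq1/2$, so by the Cauchy--Schwarz inequality
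$$
\sum_{n\leq L}\gamma_n^2\geq\frac1{4(2\EE Z+1)}\geq\frac1{d^2\Lambda^2}.
$$
It remains to note that $d^2\leq4^{d-1}\leq\Lambda^{d-1}$.
\end{proof}

\begin{lemma}\label{lem:repair}
If $S$ is admissible, the series $H_S$ of \eqref{eq:H} is positive semidefinite.
\end{lemma}

\begin{proof}
Let $R=[d]\setminus S$, and let $I_R$ be the diagonal projection onto the coordinates in $R$. Up to a positive constant, $H_S$ is the series in (F3) with $C_m=\tilde K^{\circ m}+t_mI_R$. It suffices to prove that $C_m\succeq0$.

Put $p=1-\mu=q-\eps$. The matrix $K_S-\mu I$ is positive semidefinite and has diagonal $p$. Schur's product theorem gives
$$
\tilde K_S^{\circ m}=(K_S-\mu I)^{\circ m}+(q^m-p^m)I\succeq m\eps p^mI .
$$
The off-diagonal entries of $\tilde K^{\circ m}$ have modulus at most $p^m$, its diagonal is positive, and $2\sqrt{|S||R|}\leq d$. The quadratic form of $C_m$ at $(v,w)\in\RR^S\times\RR^R$ is therefore at least
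$$
m\eps p^m\|v\|^2-dp^m\|v\|\|w\|+(t_m-dp^m)\|w\|^2
\geq\Big(t_m-dp^m-\frac{d^2p^m}{4m\eps}\Big)\|w\|^2 .
$$
Recall that $t_m/2=d^2q^m/(4m\eps)$. The last term in the parenthesis is at most $t_m/2$ because $p\leq q$. Moreover $p\leq q^2$ and $q^m\leq e^{-m\eps}\leq1/(2m\eps)$, so $dp^m\leq dq^m/(2m\eps)\leq t_m/2$.
\end{proof}

\begin{lemma}\label{lem:minor}
If $S$ is admissible, then
$$H_S\,\Id\succeq(\mu/8)^{d^2}\;\Id\prod_{i\notin S}\sum_n\gamma_n^2u_i^n .$$
\end{lemma}

\begin{proof}
Write $H=H_S$. We have $\sum_{r,c}|H_{rc}|\leq(1-q)^{-d^2}=\eps^{-d^2}$, so the Hermitian form of $H$ extends to bounded vectors and remains positive semidefinite. Let $z$ be a point of the $d$-dimensional unit torus, and let $w=(\bar z^c)_{c\in\NN^d}$. The Cauchy--Schwarz inequality gives $|v^*Hw|^2\leq\eps^{-d^2}v^*Hv$ for every finitely supported $v$. The vector $Hw$ lists the coefficients of $\phi(x)=H(x,\bar z)$. Writing $\bar\phi$ for the series with conjugate coefficients, we have shown that
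\begin{equation}\label{eq:rankone}
H\succeq\eps^{d^2}\phi(x)\bar\phi(y).
\end{equation}

Let $W_\phi$ be the operator of multiplication by $\phi$ on power series in $x$ with square summable coefficients. Its entries are $(W_\phi)_{rn}=\phi_{r-n}$, and its norm is at most $\sum_r|\phi_r|<\infty$. The matrix of the series $\phi(x)\bar\phi(y)\Id$ is the operator product $W_\phi W_\phi^*$. Put
$$
\psi(x)=\prod_{i,j}(1-\tilde k_{ij}x_i\bar z_j),\qquad
\theta(x)=\phi(x)\psi(x)=\prod_{i\notin S}\gamma(\bar z_ix_i).
$$
Since $\|W_\psi\|\leq2^{d^2}$, we have $W_\theta W_\theta^*=W_\phi W_\psi W_\psi^*W_\phi^*\preceq4^{d^2}W_\phi W_\phi^*$. Multiplying \eqref{eq:rankone} by $\Id$ thus gives
$$H\,\Id\succeq(\eps/4)^{d^2}\,\Id\prod_{i\notin S}\gamma(\bar z_ix_i)\gamma(z_iy_i).$$
Now integrate over $z$. The mean of $\gamma(\bar z_ix_i)\gamma(z_iy_i)$ over the circle is $\sum_n\gamma_n^2u_i^n$.
\end{proof}

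\begin{lemma}\label{lem:corner}
Let $K$ be real symmetric with unit diagonal. Let $N\geq2$, $a\in[d]$, $S=[d]\setminus\{a\}$ and $j\in S$. Suppose that $T\succeq0$ on the histograms $Ne_a$, $Ne_j$ and $(N-1)e_a+e_i$, $i\in S$. Then, for every $v\in\RR^S$ and with $\beta=\sum_{i\in S}k_{ai}v_i$,
$$k_{aj}^{2N-2}\big((K_Sv)_j-\beta k_{aj}\big)^2\leq v^TK_Sv .$$
\end{lemma}

\begin{proof}
Put $r^0=Ne_a$ and $r^i=(N-1)e_a+e_i$. Listing the one or two tables involved gives, for $i,l\in S$,
\begin{gather*}
T(r^0,r^0)=1,\qquad T(r^0,r^i)=k_{ai},\qquad T(r^i,r^l)=k_{il}+k_{ia}k_{al},\\
T(Ne_j,Ne_j)=1,\qquad T(r^0,Ne_j)=k_{aj}^N,\qquad T(r^i,Ne_j)=k_{aj}^{N-1}k_{ij}.
\end{gather*}
Extend $T$ bilinearly to formal combinations of histograms, and let $\eta=\sum_{i\in S}v_i[r^i]-\beta[r^0]$. Then $T(\eta,\eta)=v^TK_Sv$ and $T(\eta,[Ne_j])=k_{aj}^{N-1}((K_Sv)_j-\beta k_{aj})$. The claim is the Cauchy--Schwarz inequality for $\eta$ and $[Ne_j]$.
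\end{proof}

\begin{lemma}\label{lem:face}
Let $K$ be real symmetric with unit diagonal and $|k_{ij}|<1$ for $i\neq j$. Suppose that $K_S\not\succeq0$ and that $R=[d]\setminus S$ is nonempty. Fix $\ell_0\geq0$. There is $C>0$ such that, for all large $N$, the Gram matrix of $T$ on $\{r\in\Sigma_d^N: r_a\geq\ell_0\text{ for all }a\in R\}$ has at least $CN^{|R|-1}$ negative eigenvalues.
\end{lemma}

\begin{proof}
Number the bins so that those in $S$ come first. Let $Q=\prod_{i\neq j}(1-k_{ij}x_iy_j)^{-1}$, so that $G=Q\Id$, and let $Q_S$ be the same product restricted to $i,j\in S$. Define
$$
\chi(x)=\prod_{a\in R}\prod_{i<a}(x_a-k_{ia}x_i),\qquad
\Delta=\chi(x)\chi(y)Q-Q_S .
$$
The polynomial $\chi$ is homogeneous, say of degree $D$, and $\Delta$ has absolutely summable coefficients. If $x_ay_a=1$, then
$$(x_a-k_{ia}x_i)(y_a-k_{ia}y_i)=(1-k_{ia}x_iy_a)(1-k_{ia}x_ay_i).$$
Hence $\Delta$ vanishes at the points of the closed unit polydisc where $|x_a|=1$ and $y_a=\bar x_a$ for all $a\in R$. Taking Fourier coefficients, we see that the sum of the $\Delta_{\alpha\beta}$ with prescribed $\alpha_S$, $\beta_S$ and $\alpha_R-\beta_R$ is zero.

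The entry $(r,c)$ of $\Delta\Id$ is the sum of the $\Delta_{\alpha\beta}$ with $\alpha-\beta=r-c$, $\alpha_S\leq r_S$ and $\alpha_R\leq r_R$. Without the last constraint this sum would vanish. Therefore, if $r_a\geq\ell$ for all $a\in R$,
$$\sum_c|(\Delta\Id)_{rc}|\leq\sum_{|\alpha|>\ell}\sum_\beta|\Delta_{\alpha\beta}| .$$
Let $-\lambda<0$ be an eigenvalue of $K_S$. Fix an integer $\ell\geq\ell_0+D$ for which the right-hand side is smaller than $\lambda$.

Consider the histograms $e_i+\rho$, where $i\in S$ and $\rho$ is supported on $R$, has mass $N+D-1$ and satisfies $\rho_a\geq\ell$ for all $a\in R$. The number $n_N$ of such $\rho$ is $\Theta(N^{|R|-1})$. On these histograms the matrix $Q_S\Id$ equals $K_S\otimes I_{n_N}$, and $\Delta\Id$ has norm less than $\lambda$. Their sum $\chi(x)\chi(y)G$ thus has at least $n_N$ negative eigenvalues there. Its entries are
$$\sum_{\alpha,\beta}\chi_\alpha\chi_\beta\,T(r-\alpha,c-\beta\,;K),$$
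where $|\alpha|=|\beta|=D$, $\alpha\leq r$ and $\beta\leq c$. It is therefore a matrix product $W\Gamma W^T$, where $\Gamma$ is the Gram matrix in the statement. It follows that $\Gamma$ has at least $n_N$ negative eigenvalues.
\end{proof}

\end{document}
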